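\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ta}{\tilde a}
\newcommand{\tb}{\tilde b}
\newcommand{\ba}{\bar a}
\newcommand{\bb}{\bar b}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Online particle smoothing with signed and heavy-tailed estimators of the transition density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the online approximation of smoothed additive functionals when the transition density of the hidden process is known only through an unbiased estimator. For positive and bounded estimators, Gloaguen, Etienne and Le Corff proved a Gaussian deviation inequality whose dependence on the number $n$ of observations is not specified. We propose a smoother for which such an inequality follows from a second moment bound, so that the estimator may be negative and unbounded. Each step uses a fixed number of estimates, proportional to the number $N$ of particles. For strongly mixing models, a stabilized version has error at most $C(\sqrt{nz/N}+n/N)$ with probability at least $1-4e^{-z}$, for all $n,N,z\ge1$, and its tuning involves neither $n$ nor $z$. Both results extend to estimators with a moment of order $r\in(1,2)$ only. A lower bound shows that the resulting rates are optimal and that two moments are needed for Gaussian deviations.
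\end{abstract}

\section{Introduction}
This paper is concerned with a Markov chain $(X_k)_{k\ge0}$ observed through noisy data $(Y_k)_{k\ge0}$, whose transition density $q_k$ can be estimated without bias but cannot be evaluated. The main example is the solution of a stochastic differential equation (SDE) taken at the observation times. Likelihood inference in such a model, by the EM algorithm or by gradient ascent, calls for the quantities
\begin{equation}\label{eq:target}
S_n=\E\Big[\sum_{k=0}^{n-1}h_k(X_k,X_{k+1})\,\Big|\,Y_{0:n}\Big].
\end{equation}
An online smoother updates an approximation $S_n^N$ of $S_n$, based on $N$ particles, each time an observation arrives.

Particle filters with estimated densities go back to \cite{FPR}. Gloaguen, Etienne and Le Corff \cite{GEL} combined them with the PaRIS smoother of \cite{OW}. The main convergence result for their GRand PaRIS algorithm \cite[Proposition~1]{GEL} is
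\begin{equation}\label{eq:source}
\PP\big(|S_n^N-S_n|\ge\varepsilon\big)\le C_n\exp(-c_nN\varepsilon^2).
\end{equation}
It requires a positive and bounded estimator of $q_k$, bounded importance weights and bounded functions $h_k$, and it gives no control of $C_n$ and $c_n$. The method was generalized in \cite{GLO}, where a central limit theorem is proved, with an asymptotic variance of order $n$ under strong mixing. The estimators are still nonnegative and the weights bounded. These conditions are restrictive. The estimators proposed for general multivariate diffusions \cite{BK,AK,FLRS} take both signs and may have infinite variance, and no general procedure turns a signed unbiased estimator into a nonnegative one \cite{JT}. In \cite{MEGLO}, following \cite{FPRS}, estimates are added up until all the weights are positive and are then used in a self-normalized backward step. That method has a random cost and is assessed numerically.

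More is known about the role of $n$ when $q_k$ is explicit and strongly mixing. Time-uniform deviation bounds for marginal smoothing are given in \cite{DGMO}. For uniformly bounded $h_k$, Dubarry and Le Corff \cite[Theorem~2]{DL} bound the probability in \eqref{eq:source} by a multiple of $e^{-cN\varepsilon^2/n}+e^{-cN\varepsilon/n}$. At confidence level $1-e^{-z}$, this is an error of order
\begin{equation}\label{eq:DL}
\sqrt{nz/N}+nz/N.
\end{equation}
Their result concerns the forward filtering backward smoothing algorithm, which has quadratic cost, and its simulation version, which is not online. Dau and Chopin \cite{DC} prove nonasymptotic mean square stability for online smoothers of linear cost, one of which needs only coupled simulations of the dynamics. Their exponential inequality has unspecified constants depending on $n$. Particle estimates for noncompact models are developed in \cite{DG}. All these analyses rely on nonnegative weights.

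In this paper, we replace backward sampling by a recursion on signed weights and improve \eqref{eq:source} in three ways.
\begin{enumerate}[(i)]
\item Inequality \eqref{eq:source} is obtained under a second moment bound alone (Theorem~\ref{th:fixed}). The estimator may be signed, and the estimator, the weights and the $h_k$ may be unbounded.
\item Under strong mixing, and still for signed estimators with two moments, the error is of order $\sqrt{nz/N}+n/N$ (Theorem~\ref{th:main}, the main result). In particular, \eqref{eq:source} holds for $\varepsilon\le1$ with $C_n=4$ and $c_n=c/n$. Even for explicit densities, this removes the factor $z$ from the last term of \eqref{eq:DL}, with an online algorithm of linear cost.
\item With a moment of order $r\in(1,2]$, the exponent becomes $nN(\varepsilon/n)^{r/(r-1)}$ up to a constant factor. No method using a comparable number of estimates does better (Proposition~\ref{prop:lower}).
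\end{enumerate}

Several ingredients of the algorithm are known. Averaging a weight over several parents is the principle of the independent and marginal particle filters \cite{LZCC,KFD}. Resampling signed particles according to their absolute weights, also in marginal form, appears in \cite{FLRS}, and cancellation between opposite weights is standard in quantum Monte Carlo \cite{BTA}. Our second weight plays the role of the filter derivative of \cite{PDS}. Truncation is a classical remedy for heavy tails \cite{Ion,BCL}, and mean estimators that are valid at many confidence levels at once are studied in \cite{DLLO}. To our knowledge, two points are new: a truncation rule driven by a running budget, which is tuned to no horizon and no confidence level (Lemma~\ref{lem:budget}), and the proof that a fixed number of parents controls the signs at all times.

The algorithm is defined in Section~\ref{sec:algo} and the results are stated in Section~\ref{sec:results}. Section~\ref{sec:sde} checks the assumptions for elliptic diffusions. Appendix~\ref{sec:proofs} contains the proofs.

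\section{The signed particle smoother}\label{sec:algo}
The state space $\mathsf X$ has a countably generated $\sigma$-field and a $\sigma$-finite reference measure, written $\rmd y$. Let $\chi$ be the density of $X_0$, $q_k(x,\cdot)$ the density of $X_{k+1}$ given $X_k=x$, and $g_k(x)$ the likelihood of $Y_k$ given $X_k=x$. The observations are fixed, and from now on $\PP$ and $\E$ refer to the simulation. Set
\[
\ell_{-1}(x,y)=\chi(y)g_0(y),\quad h_{-1}=0,\qquad \ell_k(x,y)=q_k(x,y)g_{k+1}(y)\quad(k\ge0).
\]
Let $L_k$ and $L_k^h$ be the kernels with densities $\ell_k$ and $\ell_k^h=\ell_kh_k$. The likelihood $Z_n=L_{-1}\cdots L_{n-1}1$ is assumed positive. For a signed measure $a$, we write $a[f]$ for the integral of $f$, $fa$ for the measure with density $f$ with respect to $a$, and $\|a\|$ for the mass of $|a|$. On $\mathbb R^2$ we use the norm $|(a,b)|=|a|+|b|$.

A \emph{call} at $(k,x,y)$ returns, using fresh randomness, real random variables such that
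\[
\E\big[\widehat\ell_k(x,y)\big]=\ell_k(x,y),\qquad \E\big[\widehat\ell_k^{\,h}(x,y)\big]=\ell_k^h(x,y).
\]
Given an unbiased estimator $\widehat q_k$, one takes $\widehat\ell_k=\widehat q_kg_{k+1}$ and $\widehat\ell_k^{\,h}=\widehat\ell_kh_k$. Here $h_k$ may itself be replaced by an independent unbiased estimator. Particles are moved with proposal transition densities $p_k$, $k\ge-1$.

The parameters are integers $N,M\ge1$ and numbers $r\in(1,2]$, $v\ge1$, $R\ge1$. We put $r'=r/(r-1)$. Generation $k$ consists of particles $\xi_k^i$ with weights $u_k^i=(a_k^i,b_k^i)\in\mathbb R^2$, $1\le i\le N$, and we write
\[
a_k=\sum_{i=1}^Na_k^i\delta_{\xi_k^i},\qquad b_k=\sum_{i=1}^Nb_k^i\delta_{\xi_k^i},\qquad\Omega_k=\sum_{i=1}^N|u_k^i|.
\]
The measure $a_k$ tracks the filter and $b_k$ tracks the additive functional. One further number $B$, the \emph{budget}, is carried from each particle to the next and from each generation to the next. Initially $B=0$, $S_{-1}^N=0$, $u_{-1}^i=(1/N,0)$, and the $\xi_{-1}^i$ are arbitrary.

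\subsection*{Propagation}
To build generation $k\ge0$, perform the following steps for $i=1,\dots,N$.
\begin{enumerate}[(i)]
\item Draw $J_1,\dots,J_M$ independently with probabilities $(|u_{k-1}^j|/\Omega_{k-1})_{1\le j\le N}$. Put $x_m=\xi_{k-1}^{J_m}$ and $(\mathsf a_m,\mathsf b_m)=u_{k-1}^{J_m}/|u_{k-1}^{J_m}|$. Draw $\xi_k^i$ from $M^{-1}\sum_mp_{k-1}(x_m,\cdot)$.
\item For each $m$, obtain $(\widehat\ell_{(m)},\widehat\ell_{(m)}^{\,h})$ from a call at $(k-1,x_m,\xi_k^i)$. Set
\begin{equation}\label{eq:weight}
\omega_k^i=\frac{\sum_{m=1}^M\big(\widehat\ell_{(m)}\mathsf a_m\,,\ \widehat\ell_{(m)}\mathsf b_m+R^{-1}\widehat\ell_{(m)}^{\,h}\mathsf a_m\big)}{\sum_{m=1}^Mp_{k-1}(x_m,\xi_k^i)}\in\mathbb R^2.
\end{equation}
\item Add $4v^r$ to $B$. If $|\omega_k^i|^r\le B$, subtract $|\omega_k^i|^r$ from $B$ and set $(\ta_k^i,\tb_k^i)=\Omega_{k-1}\omega_k^i/N$. Otherwise set $(\ta_k^i,\tb_k^i)=(0,0)$.
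\end{enumerate}
Let $\ta_k$ and $\tb_k$ be the measures with these weights at the points $\xi_k^i$. Step (iii) introduces a bias, which is large when the budget is low. The next lemma shows that the accumulated bias is of the same order as the fluctuations, at every confidence level.

\begin{lemma}\label{lem:budget}
Let $(\omega_t)_{t\ge1}$ be random vectors of $\mathbb R^2$ adapted to a filtration $(\G_t)_{t\ge0}$, with $\E[|\omega_t|^r\,|\,\G_{t-1}]\le v^r$. Define $B_0=0$ and
\[
I_t=\1\{|\omega_t|^r\le B_{t-1}+4v^r\},\qquad B_t=B_{t-1}+4v^r-I_t|\omega_t|^r.
\]
Then $\sum_{t=1}^TI_t|\omega_t|^r\le4v^rT$ for all $T\ge1$. Moreover, for any adapted real sequence with $|U_t|\le|\omega_t|$ and all $T,z\ge1$,
\[
\PP\Big(\Big|\sum_{t=1}^T\big(I_tU_t-\E[U_t\,|\,\G_{t-1}]\big)\Big|>44\,v\,T^{1/r}z^{1/r'}\Big)\le2e^{-z}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

\subsection*{Update of the estimate}
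The \emph{basic smoother} takes $R=1$, $u_k^i=(\ta_k^i,\tb_k^i)$ and $S_k^N=b_k[1]/a_k[1]$. By convention $S_k^N=0$ if $a_k[1]=0$, and $\omega_k^i=0$ if $\Omega_{k-1}=0$.

The \emph{stabilized smoother} has one more parameter $\sigma\ge1$. It tests whether
\begin{equation}\label{eq:test}
\ta_k[1]\ge\frac1{4\sigma},\qquad\sum_i|\ta_k^i|\le(1+\sigma^{-2})\,\ta_k[1],\qquad\sum_i|\tb_k^i|\le\ta_k[1].
\end{equation}
If the three inequalities hold, it computes $s_k=\tb_k[1]/\ta_k[1]$ and sets
\begin{equation}\label{eq:center}
a_k^i=\frac{\ta_k^i}{\ta_k[1]},\qquad b_k^i=\frac{\tb_k^i-s_k\ta_k^i}{\ta_k[1]},\qquad S_k^N=S_{k-1}^N+Rs_k.
\end{equation}
Otherwise it performs a \emph{reset}: $u_k^i=(1/N,0)$ for all $i$, and $S_k^N=S_{k-1}^N$. A reset does not change $B$.

In both versions, a time step takes at most $MN$ calls and, with alias sampling, $O(MN)$ other operations. Only the last generation is stored.

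\section{Convergence results}\label{sec:results}
Put $\Upsilon_k(x,y)=\E[(|\widehat\ell_k(x,y)|+|\widehat\ell_k^{\,h}(x,y)|)^r]$. The assumptions are the following, with the conventions $0/0=0$ and $t/0=\infty$ for $t>0$.
\begin{itemize}
\item[{\bf H1}] For all $k\ge-1$ and $x\in\mathsf X$, $\displaystyle\int\frac{\Upsilon_k(x,y)}{p_k(x,y)^{r-1}}\,\rmd y\le v^r$.
\item[{\bf H2}] There are probability densities $\nu_k$ such that, for all $k\ge-1$ and $x,y\in\mathsf X$,
\[
\sigma^{-1}\nu_k(y)\le\ell_k(x,y)\le\sigma\nu_k(y)\qquad\text{and}\qquad\int\frac{\Upsilon_k(x,y')}{\nu_k(y')^{r-1}}\,\rmd y'\le v^r.
\]
\end{itemize}
Assumption H1 bounds the $r$-th moment of the random importance weights. In \cite{GEL}, the weights $\widehat q_kg_{k+1}/(\vartheta_{k+1}p_k)$, the adjustment multipliers $\vartheta_{k+1}$ and the $h_k$ are bounded, so H1 holds with $r=2$ up to any fixed horizon. By H\"older's inequality, H1 implies
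\begin{equation}\label{eq:Lnorm}
\int\big(\ell_k(x,y)+|\ell_k^h(x,y)|\big)\,\rmd y\le v.
\end{equation}
Assumption H2 is a strong mixing condition, and the algorithm does not use the $\nu_k$. Suppose that $0<\sigma_-\le q_k\le\sigma_+$, that $\inf_k\int g_k>0$, and that $g_k$, $h_k$ and $\E|\widehat q_k|^r$ are uniformly bounded. Then H2 holds for suitable $\sigma$ and $v$, with $\nu_{-1}\propto\chi g_0$ and $\nu_k\propto g_{k+1}$ for $k\ge0$.

Let $\F_k$ be generated by all the draws up to generation $k$, and define
\[
\ba_k=a_{k-1}L_{k-1},\qquad\bb_k=b_{k-1}L_{k-1}+R^{-1}a_{k-1}L_{k-1}^h.
\]

\begin{lemma}\label{lem:step}
Assume H1. In both versions, the pairs $(\xi_k^i,\omega_k^i)$, $1\le i\le N$, are i.i.d.\ given $\F_{k-1}$. Let $(\xi,\omega)$ be one of them and write $\omega=(\omega^a,\omega^b)$. For bounded measurable $f$,
\[
\Omega_{k-1}\E[\omega f(\xi)\,|\,\F_{k-1}]=(\ba_k[f],\bb_k[f]),\qquad\E[|\omega|^r\,|\,\F_{k-1}]\le v^r.
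\]
If H2 also holds, then
\begin{equation}\label{eq:cancel}
\Omega_{k-1}\E[|\omega^a|\,|\,\F_{k-1}]\le\|\ba_k\|+2v\,\Omega_{k-1}M^{-1/r'},
\end{equation}
and the same inequality holds for $\omega^b$ and $\bb_k$.
\end{lemma}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

Inequality \eqref{eq:cancel} explains the use of several parents. Its leading term is the norm of the propagated measure, in which opposite signs have cancelled. The previous absolute weights enter only through a factor which is small for large $M$.

\begin{theorem}\label{th:fixed}
Let $n\ge1$ and assume H1 for $-1\le k<n$. There is $c_n>0$ such that the basic smoother satisfies, for all $M,N\ge1$ and $\varepsilon\in(0,1]$,
\[
\PP\big(|S_n^N-S_n|\ge\varepsilon\big)\le4\exp\big(-c_nN\varepsilon^{r'}\big).
\]
If $S_n^N$ is projected onto a compact interval containing $S_n$, the bound holds for all $\varepsilon>0$, with a possibly smaller $c_n$.
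\end{theorem}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

For $r=2$ this is \eqref{eq:source}. When the $h_k$ are bounded, as in \cite{GEL}, one may project onto the interval with endpoints $\pm\sum_{k<n}|h_k|_\infty$.

\begin{theorem}\label{th:main}
Assume H1 and H2, and run the stabilized smoother with
\[
M\ge(160\,v\sigma^3)^{r'},\qquad R=224\,v\sigma^{11}.
\]
There is $C_\star\ge1$, depending only on $v$ and $\sigma$, such that for all $n,N\ge1$ and $z\ge1$,
\begin{equation}\label{eq:main}
\PP\Big(|S_n^N-S_n|>C_\star\Big\{n^{1/r}\Big(\frac zN\Big)^{1/r'}+\frac n{N^{r-1}}\Big\}\Big)\le4e^{-z}.
\end{equation}
Consequently, with $c_\star=(3C_\star)^{-r'}$, the inequality
\begin{equation}\label{eq:main2}
\PP\big(|S_n^N-S_n|\ge\varepsilon\big)\le4\exp\big(-c_\star\,nN(\varepsilon/n)^{r'}\big)
\end{equation}
holds for $\varepsilon>0$ in each of the cases $\varepsilon\le1$, $n\le N^{r-1}$, and $\varepsilon\ge2C_\star n/N^{r-1}$.
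\end{theorem}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

For $r=2$, the right-hand side of \eqref{eq:main2} is $4\exp(-c_\star N\varepsilon^2/n)$. The next result shows that the exponent has the best possible order. It adapts the two-point argument of \cite[Theorem~3.1]{DLLO}.

\begin{proposition}\label{prop:lower}
Let $\mathsf X=\{0,1\}$ with the counting measure, $\chi=p_k=1/2$, $g_k=1$, and $h_k(x,y)=y$ for $k\ge0$. Let $r\in(1,2]$ and $0<\varepsilon\le n/4$. Consider any procedure that learns about the transition densities through at most $T$ calls, possibly chosen adaptively, and returns $\widehat S$. There are transition densities and positive unbiased estimators, satisfying H1 and H2 with $v=6$ and $\sigma=2$, for which
\[
\PP\big(|\widehat S-S_n|\ge\varepsilon\big)\ge\tfrac12\exp\big(-2T(2\varepsilon/n)^{r'}\big).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

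The stabilized smoother makes $T=(n+1)MN$ calls, with $M$ independent of $n$ and $N$. The exponent in \eqref{eq:main2} is therefore optimal up to a constant factor. For $r<2$ and fixed $n$, taking $N$ of order $\varepsilon^{-r'}$ and letting $\varepsilon\to0$ shows that no method making $O(N)$ calls satisfies \eqref{eq:source} uniformly over these models.

The algorithm of \cite{GEL} had to be changed in order to obtain Theorem~\ref{th:fixed}. In the setting of Proposition~\ref{prop:lower}, take $n=1$, $q_0=1/2$ and $\widehat q_0=\zeta/2$, where $\zeta>0$ has mean one. Whatever the backward draws, GRand PaRIS without adjustment multipliers returns $\sum_i\zeta_i\xi_1^i/\sum_i\zeta_i$, while $S_1=1/2$. The output is at least $3/4$ when $\xi_1^1=1$, $\zeta_1\ge6N$ and $\sum_{i\ge2}\zeta_i\le2N$. By Markov's inequality, this event has probability at least $\PP(\zeta\ge6N)/4$. Hence \eqref{eq:source} fails for that algorithm unless $\zeta$ has an exponential moment.

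\section{Application to elliptic diffusions}\label{sec:sde}
Consider the SDE $\rmd X_t=\alpha(X_t)\rmd t+\Sigma(X_t)^{1/2}\rmd W_t$ in $\mathbb R^d$, observed at the times $k\Delta$. Assume that $\alpha$ and $\Sigma$ are bounded and $\gamma$-H\"older for some $\gamma\in(0,1]$, and that $\Sigma$ is uniformly positive definite. In contrast with the diffusions treated in \cite{GEL}, $\alpha$ need not be a gradient and $\Sigma$ need not be constant.

\subsection*{A signed estimator of $q_k$}
The following construction is a bridge version of the parametrix estimators of \cite{BK,AK}, and we claim no novelty for it. Let $\varphi_s(x,y)$ and $\mathsf g_s(x,y)$ be the densities at $y-x$ of $\mathcal N(0,sI_d)$ and $\mathcal N(0,s\Sigma(y))$, and put
\[
\Theta_s(x,y)=\tfrac12\mathrm{tr}\big[(\Sigma(x)-\Sigma(y))\nabla_x^2\mathsf g_s(x,y)\big]+\alpha(x)\cdot\nabla_x\mathsf g_s(x,y).
\]
We use two classical facts, see \cite[Chapters~1 and~2]{Fri} and \cite{BK}. First, there are $K,\varsigma>0$ such that $\mathsf g_s\le K\varphi_{\varsigma s}$ and $|\Theta_s|\le Ks^{\gamma/2-1}\varphi_{\varsigma s}$ for $0<s\le\Delta$. Second, the transition density $q$ over a time $\Delta$ is continuous and positive, and
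\[
q(x,y)=\sum_{j\ge0}\int\mathsf g_{s_0}(x,x_1)\prod_{i=1}^j\Theta_{s_i}(x_i,x_{i+1})\,\rmd x_{1:j}\,\rmd s_{1:j},
\]
where $x_{j+1}=y$ and $s_0,\dots,s_j$ are positive with sum $\Delta$.

Draw $j\ge0$ with probability $2^{-j-1}$, then $(s_0,\dots,s_j)/\Delta$ from the Dirichlet law with parameters $(1,\gamma/2,\dots,\gamma/2)$. The density of $s_{1:j}$ is $\mathsf I_j^{-1}\prod_{i=1}^js_i^{\gamma/2-1}$, with $\mathsf I_j=\Delta^{j\gamma/2}\Gamma(\gamma/2)^j/\Gamma(1+j\gamma/2)$. Let $x_i$ be the value at time $s_0+\dots+s_{i-1}$ of a Brownian bridge on $[0,\Delta]$ from $x$ to $y$ with variance parameter $\varsigma$. Set
\[
\widehat q(x,y)=\varphi_{\varsigma\Delta}(x,y)\,2^{j+1}\mathsf I_j\,\frac{\mathsf g_{s_0}(x,x_1)}{\varphi_{\varsigma s_0}(x,x_1)}\prod_{i=1}^j\frac{s_i^{1-\gamma/2}\Theta_{s_i}(x_i,x_{i+1})}{\varphi_{\varsigma s_i}(x_i,x_{i+1})}.
\]
This is the integrand of the series divided by the sampling density. It satisfies $|\widehat q|\le K'\varphi_{\varsigma\Delta}$ with $K'=\sup_j(2K)^{j+1}\mathsf I_j<\infty$, so it is integrable and unbiased. Its expected cost is finite.

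\subsection*{Diffusions on $\mathbb R^d$ and on the torus}
On $\mathbb R^d$, take $p_{-1}=\chi$ and $p_k=\varphi_{\varsigma\Delta}$. Suppose that the $g_k$ are uniformly bounded and that the $|h_k(x,y)|$ are bounded by a common polynomial in $|y-x|$. The bound on $\widehat q$ gives H1 with $r=2$, so Theorem~\ref{th:fixed} applies.

If the coefficients are $\mathbb Z^d$-periodic, the SDE defines a diffusion on the torus $[0,1)^d$ with transition density $\sum_{m\in\mathbb Z^d}q(x,y+m)$. The series converges uniformly, so this density is continuous and positive, hence bounded above and away from zero. Draw $m$ with probability $w(m)\propto2^{-|m_1|-\dots-|m_d|}$. Then $\widehat q(x,y+m)/w(m)$ is an unbiased and uniformly bounded signed estimator of this density. Take $p_{-1}=\chi$ and $p_k=1$. If $g_k$ and $h_k$ are uniformly bounded and $\inf_k\int g_k>0$, then H1 and H2 hold with $r=2$. Theorem~\ref{th:main} gives an error of order $\sqrt{nz/N}+n/N$, with no discretization bias.

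\section{Conclusions}
Gaussian deviation bounds for online smoothing at linear cost require neither positivity nor boundedness of the density estimator. Two moments are enough, and fewer are not. Under strong mixing, accuracy $\varepsilon\le1$ with probability $1-4e^{-z}$ is reached with $O(n^2z/\varepsilon^2)$ calls in total, which is the optimal order.

The algorithm takes as input the moment bound $v$ and, in its stabilized form, the mixing constant $\sigma$. Any upper bounds may be used. The values of $M$ and $R$ in Theorem~\ref{th:main} are conservative, and no numerical study has been carried out. We leave open whether H2 can be relaxed in Theorem~\ref{th:main}, and whether the term $n/N^{r-1}$, which matters only when $n>N^{r-1}$, can be removed.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
By scaling, assume $v=1$. The first claim follows from $B_T\ge0$. Write $\E_{t-1}$ for the expectation given $\G_{t-1}$, and set
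\[
A_t=B_{t-1}+4,\qquad\gamma_t=A_t^{1/r-1},\qquad Q_t=\gamma_tI_t|\omega_t|^r.
\]
The variables $A_t$ and $\gamma_t$ are $\G_{t-1}$-measurable, and $I_t=1$ exactly when $\gamma_t|\omega_t|^{r-1}\le1$. Therefore
\begin{equation}\label{eq:bias}
\E_{t-1}[(1-I_t)|\omega_t|]\le\gamma_t,\qquad\E_{t-1}[Q_t]\le\gamma_t,\qquad0\le Q_t\le I_t|\omega_t|.
\end{equation}
By concavity, $A_t^{1/r}-B_{t-1}^{1/r}\ge4\gamma_t/r\ge2\gamma_t$. Since $(1-x)^{1/r}\ge1-x$ on $[0,1]$, we also have $B_t^{1/r}\ge A_t^{1/r}-Q_t$. Summing over $t$ gives $\sum_{t\le T}(2\gamma_t-Q_t)\le B_T^{1/r}\le(4T)^{1/r}$. By the second inequality in \eqref{eq:bias},
\[
\sum_{t\le T}\gamma_t\le(4T)^{1/r}+\sum_{t\le T}(Q_t-\E_{t-1}Q_t).
\]
Put $W_t=I_tU_t+Q_t$. The first inequality in \eqref{eq:bias} then yields
\begin{equation}\label{eq:red}
\sum_{t\le T}(I_tU_t-\E_{t-1}U_t)\le(4T)^{1/r}+\mathcal M_T,\qquad\mathcal M_T=\sum_{t\le T}(W_t-\E_{t-1}W_t).
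\end{equation}
As $|W_t|\le2I_t|\omega_t|$, we have $\sum_{t\le T}(|W_t|^r+\E_{t-1}|W_t|^r)\le16T+4T=20T$.

We conclude with a self-normalized martingale argument in the manner of \cite{BT,Del}. For real $x$,
\[
e^{x-|x|^r}\le1+x+|x|^r.
\]
Indeed, if $|x|\le1$ then $e^x\le1+x+x^2$, and if $|x|>1$ the left side is at most $1$ and the right side at least $1$. Hence, for $\lambda>0$, the process
\[
\exp\Big(\lambda\mathcal M_T-\lambda^r\sum_{t\le T}\big(|W_t|^r+\E_{t-1}|W_t|^r\big)\Big),\qquad T\ge0,
\]
is a supermartingale, and $\E[e^{\lambda\mathcal M_T}]\le e^{20\lambda^rT}$. With $\lambda=(z/(20T))^{1/r}$, Markov's inequality gives $\PP(\mathcal M_T>2(20T)^{1/r}z^{1/r'})\le e^{-z}$. Together with \eqref{eq:red}, this bounds the upper tail. The lower tail follows on replacing $U_t$ by $-U_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Steps (i) and (ii) do not involve the budget, so the pairs are conditionally i.i.d. All expectations below are taken given $\F_{k-1}$. The case $\Omega_{k-1}=0$ is trivial, so assume $\Omega_{k-1}>0$.

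Let $A_m(y)$ be the $m$-th term in the numerator of \eqref{eq:weight}, computed with $y$ in place of $\xi_k^i$. For fixed $y$, the pairs $(x_m,A_m(y))$ are i.i.d., the vector $\Omega_{k-1}\E[A_1(y)]$ is the density of $(\ba_k,\bb_k)$ at $y$, and $\E[|A_1(y)|^r\,|\,x_1]\le\Upsilon_{k-1}(x_1,y)$. Let $\bar A(y)$ and $\bar p(y)$ be the averages over $m$ of $A_m(y)$ and $p_{k-1}(x_m,y)$. Given the parents, $\xi$ has density $\bar p$ and $\omega=\bar A(\xi)/\bar p(\xi)$. By H1, $\bar A(y)=0$ almost surely for almost every $y$ such that $\bar p(y)=0$. Thus $\E[\omega f(\xi)]=\int\E[\bar A(y)]f(y)\rmd y$, which is the first identity. The map $(A,p)\mapsto|A|^r/p^{r-1}$ is jointly convex, so
\[
\E|\omega|^r=\int\E\Big[\frac{|\bar A(y)|^r}{\bar p(y)^{r-1}}\Big]\rmd y\le\E\int\frac{\Upsilon_{k-1}(x_1,y)}{p_{k-1}(x_1,y)^{r-1}}\,\rmd y\le v^r.
\]
Let a superscript $a$ denote the first coordinate. Symmetrization by independent random signs, the inequality $\|\cdot\|_2\le\|\cdot\|_r$ for sequences and Jensen's inequality give
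\[
\E\big|\bar A^a(y)-\E A_1^a(y)\big|\le\frac2M\,\E\Big[\Big(\sum_mA_m^a(y)^2\Big)^{1/2}\Big]\le2M^{-1/r'}\big(\E\Upsilon_{k-1}(x_1,y)\big)^{1/r}.
\]
By H\"older's inequality and H2, $\int(\E\Upsilon_{k-1}(x_1,y))^{1/r}\rmd y\le v$. Since $\E|\omega^a|=\int\E|\bar A^a(y)|\rmd y$, this proves \eqref{eq:cancel}. The second coordinate is treated in the same way.
\end{proof}

In the next two proofs, particle $i$ of generation $k$ receives the index $t=kN+i$, the $\sigma$-field $\G_t$ is generated by the draws up to that particle, and $T=(n+1)N$. By Lemma~\ref{lem:step}, the law of $(\xi_k^i,\omega_k^i)$ given $\G_{t-1}$ is its law given $\F_{k-1}$. Lemma~\ref{lem:budget} applies to $\omega_t=\omega_k^i$, and $(\ta_k^i,\tb_k^i)=\Omega_{k-1}I_t\omega_t/N$.

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
In the basic version, $\Omega_k=\prod_{j=0}^k\big(N^{-1}\sum_iI_{jN+i}|\omega_j^i|\big)$. By Jensen's inequality and the first claim of Lemma~\ref{lem:budget}, the arithmetic mean of these $k+1$ factors is at most $4^{1/r}v$. Hence $\Omega_k\le(4v)^{k+1}$.

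By \eqref{eq:Lnorm}, the linear map $\mathbf L_k(a,b)=(aL_k,bL_k+aL_k^h)$ has norm at most $v$ for the norm $\|a\|+\|b\|$. The pair $\mathbf L_{n-1}\circ\dots\circ\mathbf L_{-1}(a_{-1},0)$ has total masses $(Z_n,Z_nS_n)$. Fix one of the two coordinates. For $t=kN+i$, let $U_t$ be the total mass of that coordinate of
\[
\mathbf L_{n-1}\circ\dots\circ\mathbf L_k\big(\Omega_{k-1}\,\omega_k^i\,\delta_{\xi_k^i}\big),
\]
the composition being the identity if $k=n$. Then $|U_t|\le(4v)^n|\omega_t|$. By Lemma~\ref{lem:step}, the sum $N^{-1}\sum_{t\le T}(I_tU_t-\E[U_t|\G_{t-1}])$ telescopes over the generations. It equals $a_n[1]-Z_n$ for the first coordinate and $b_n[1]-Z_nS_n$ for the second. By Lemma~\ref{lem:budget}, for $z\ge1$, with probability at least $1-4e^{-z}$ both differences are at most
\[
\eta=44\,v(4v)^n(n+1)^{1/r}(z/N)^{1/r'}
\]
in absolute value. Choose $z$ so that $\eta=\varepsilon Z_n/(4+4|S_n|)$. Then $z=c_nN\varepsilon^{r'}$ for some $c_n>0$, and the claim is trivial if $z<1$. Otherwise, on the above event, $a_n[1]\ge Z_n/2$ and $|S_n^N-S_n|\le2\eta(1+|S_n|)/Z_n<\varepsilon$.

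Projection onto an interval of length $\mathsf D$ containing $S_n$ does not increase the error and makes it at most $\mathsf D$. The last claim follows with the constant $c_n/(1\vee\mathsf D)^{r'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $n$. The letter $C$ denotes constants that depend only on $v$ and $\sigma$. Steps 1 to 4 bound the error pathwise, and Step 5 applies Lemma~\ref{lem:budget}. The telescoping sum of Step 2 is a signed version of the usual decomposition of particle errors \cite{DM,DL}.

\medskip\noindent\emph{Step 1: a priori bounds.}
By \eqref{eq:test}, \eqref{eq:center} and the definition of a reset, for all $k\ge-1$,
\begin{equation}\label{eq:apriori}
a_k[1]=1,\quad b_k[1]=0,\quad\|a_k\|\le1+\sigma^{-2},\quad\|b_k\|\le3,\quad1\le\Omega_k\le5.
\end{equation}
The negative part of $a_k$ thus has mass at most $\sigma^{-2}/2$, and its positive part has mass at least $1$. For any constant $\theta\ge0$, it follows that
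\begin{equation}\label{eq:pos}
\theta\le f\le\sigma^2\theta\quad\Longrightarrow\quad a_k[f]\ge\theta/2.
\end{equation}
Apply this at time $k-1$ to $f=\ell_{k-1}(\cdot,y)$ and use \eqref{eq:Lnorm}. For $k\ge0$ we obtain
\begin{equation}\label{eq:bar}
\ba_k\text{ is a positive measure},\qquad\ba_k[1]\ge1/(2\sigma),\qquad\|\ba_k\|+\|\bb_k\|\le5v.
\end{equation}

For $-1\le k\le n$, let $\beta_k$ be the function $L_k\cdots L_{n-1}1$ divided by its supremum, so that $\beta_n=1$. By H2, $\sigma^{-2}\le\beta_k\le1$. For $k<n$ there is a constant $\lambda_k$ with $L_k\beta_{k+1}=\lambda_k\beta_k\ge\sigma^{-3}$. By \eqref{eq:test}, \eqref{eq:pos} and \eqref{eq:bar}, for $f\in\{1,\beta_k\}$ and $0\le k\le n$,
\begin{equation}\label{eq:denom}
a_k[f]\ge\frac1{2\sigma^2},\qquad\ba_k[f]\ge\frac1{2\sigma^3},\qquad\ta_k[f]\ge\frac1{8\sigma^3}\ \text{ if there is no reset at }k.
\end{equation}
For $-1\le k<n$, define
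\[
P_k(x,\rmd y)=\frac{L_k(x,\rmd y)\beta_{k+1}(y)}{\lambda_k\beta_k(x)},\qquad P_k^h(x,\rmd y)=P_k(x,\rmd y)h_k(x,y).
\]
The $P_k$ are the Markov transition kernels of the hidden chain given $Y_{0:n}$. By H2, $P_k(x,\cdot)$ dominates $\sigma^{-2}$ times a probability measure that does not depend on $x$. Hence $P_k$ contracts oscillations of functions, and norms of measures of total mass zero, by the factor $\rho=1-\sigma^{-2}$. By \eqref{eq:Lnorm}, $\|P_k^h(x,\cdot)\|\le v\sigma^3$. Let $\psi_n=0$ and $\psi_k=P_k^h1+P_k\psi_{k+1}$. Then $\mathrm{osc}(\psi_k)\le2v\sigma^5$, and $\psi_{-1}$ is the constant $S_n$.

\medskip\noindent\emph{Step 2: decomposition of the error.}
For signed measures with $a[\beta_k]>0$, put
\[
F_k(a,b)=\frac{R\,b[\beta_k]+a[\beta_k\psi_k]}{a[\beta_k]},\qquad\bar F_k=F_k(\ba_k,\bb_k).
\]
The recursions for $\beta_k$ and $\psi_k$ give $\bar F_k=F_{k-1}(a_{k-1},b_{k-1})$. Also $F_{-1}(a_{-1},0)=S_n$ and $F_n(a_n,b_n)=0$. Therefore
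\[
S_n^N-S_n=\sum_{k=0}^nE_k,\qquad E_k=S_k^N-S_{k-1}^N+F_k(a_k,b_k)-\bar F_k.
\]
Since $\ba_k$ is positive, $|\psi_k-\bar F_k|_\infty\le\mathrm{osc}(\psi_k)+R\|\bb_k\|/\ba_k[\beta_k]\le C$. Moreover,
\begin{equation}\label{eq:Fdiff}
F_k(a,b)-\bar F_k=\frac{R\,b[\beta_k]+a[\beta_k(\psi_k-\bar F_k)]}{a[\beta_k]}.
\end{equation}
Together with \eqref{eq:apriori}, \eqref{eq:denom} and $|S_k^N-S_{k-1}^N|\le R$, this shows that $|E_k|\le C$ in all cases.

Let $\check a_k=\ta_k-\ba_k$ and $\check b_k=\tb_k-\bb_k$ be the local errors, and set
\[
G_k=\frac{R\,\check b_k[\beta_k]+\check a_k[\beta_k(\psi_k-\bar F_k)]}{\ba_k[\beta_k]}.
\]
If there is no reset at $k$, then \eqref{eq:center} gives $E_k=F_k(\ta_k,\tb_k)-\bar F_k$. The numerator of \eqref{eq:Fdiff} vanishes at $(\ba_k,\bb_k)$, so in that case
\begin{equation}\label{eq:EG}
E_k=G_k\,\frac{\ba_k[\beta_k]}{\ta_k[\beta_k]},\qquad G_k-E_k=E_k\,\frac{\check a_k[\beta_k]}{\ba_k[\beta_k]}.
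\end{equation}

\medskip\noindent\emph{Step 3: the size of the local errors.}
Let $D_k$ be the element of the Hilbert space $\mathbb R^7\times\mathrm L^2(\nu_k)^2$ with the following components:
\begin{itemize}
\item the five numbers $G_k$, $\check a_k[1]$, $\check b_k[1]$, $\check a_k[\beta_k]$, $\check b_k[\beta_k]$;
\item $\sum_i|\ta_k^i|-\Omega_{k-1}\E[|\omega^a|\,|\,\F_{k-1}]$ and $\sum_i|\tb_k^i|-\Omega_{k-1}\E[|\omega^b|\,|\,\F_{k-1}]$, in the notation of Lemma~\ref{lem:step};
\item the functions $y\mapsto\check a_k[\ell_k(\cdot,y)]/\nu_k(y)$ and $y\mapsto\check b_k[\ell_k(\cdot,y)]/\nu_k(y)$, omitted if $k=n$.
\end{itemize}
Let $e_k$ be the norm of $D_k$. By the Cauchy--Schwarz inequality, $\|\check a_kL_k\|\le e_k$ and $\|\check b_kL_k\|\le e_k$ for $k<n$. By Lemma~\ref{lem:step}, each component is a sum over the retained particles minus the conditional mean of the same sum without truncation. That is, with $t=kN+i$,
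\begin{equation}\label{eq:D}
D_k=\sum_{i=1}^Nd_t,\qquad d_t=\frac1N\Big(I_t\,\Phi_k(\xi_k^i,\omega_k^i)-\E\big[\Phi_k(\xi_k^i,\omega_k^i)\,\big|\,\G_{t-1}\big]\Big),
\end{equation}
for an $\F_{k-1}$-measurable map $\Phi_k$. This map satisfies $\|\Phi_k(x,\omega)\|\le C|\omega|$, because $\Omega_{k-1}$, $\beta_k$, $|\psi_k-\bar F_k|$, $1/\ba_k[\beta_k]$ and $\ell_k/\nu_k$ are all at most $C$.

If there is no reset at $k$, the first identity in \eqref{eq:EG}, with \eqref{eq:denom} and $|E_k|\le C$, gives $|E_k|\le C(1\wedge e_k)$. The second identity then gives $|E_k-G_k|\le C(e_k\wedge e_k^2)$. If there is a reset, $|E_k-G_k|\le C+e_k\le C+1+e_k\wedge e_k^2$. Let $\mathcal R$ be the number of resets at times $0,\dots,n$. We have shown that
\begin{equation}\label{eq:path}
|S_n^N-S_n|\le\Big|\sum_{k=0}^nG_k\Big|+C\sum_{k=0}^n(e_k\wedge e_k^2)+C\mathcal R.
\end{equation}

\medskip\noindent\emph{Step 4: the number of resets.}
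We prove that
\begin{equation}\label{eq:resets}
\mathcal R\le C\sum_{k=0}^n(1\wedge e_k^2).
\end{equation}
The main point is that $\|\bb_k\|$ stays small unless large local errors have occurred recently. Define
\[
\Pi^f(a,b)=\frac b{a[f]}-\frac{b[f]}{a[f]^2}\,a.
\]
This measure is unchanged if $a$ and $b$ are multiplied by the same positive number, or if a multiple of $a$ is added to $b$. We claim that, if $0\le k<n$, $f\in\{1,\beta_k\}$ and there is no reset at $k$, then
\begin{equation}\label{eq:lip}
\big\|\Pi^f(a_k,b_k)L_k-\Pi^f(\ba_k,\bb_k)L_k\big\|\le C(1\wedge e_k).
\end{equation}
Both terms have norm at most $C$ by Step 1, which settles the case $e_k>1$. For $e_k\le1$, use $\Pi^f(a_k,b_k)=\Pi^f(\ta_k,\tb_k)$. The measure $\Pi^f(a,b)L_k$ depends only on $a[f]$, $b[f]$, $aL_k$ and $bL_k$. These four quantities are bounded by $C$ at $(\ba_k,\bb_k)$, and each changes by at most $e_k$ when passing to $(\ta_k,\tb_k)$. The denominators are bounded below by \eqref{eq:denom}. This proves \eqref{eq:lip}.

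The measure $\Gamma_k=\beta_k\Pi^{\beta_k}(\ba_k,\bb_k)$ has total mass zero. Put $V_k=\|\Gamma_k\|$, and note that $V_0=0$ because $\bb_0=0$. For any signed measure $\mu$, we have $(\beta_k\mu)P_k=\lambda_k^{-1}\beta_{k+1}(\mu L_k)$, and likewise with $P_k^h$ and $L_k^h$. With $\pi_k=\beta_ka_k/a_k[\beta_k]$, the definitions of $\ba_{k+1}$ and $\bb_{k+1}$ therefore give
\[
\Gamma_{k+1}=\big(\beta_k\Pi^{\beta_k}(a_k,b_k)\big)P_k+R^{-1}\big(\pi_kP_k^h-(\pi_kP_k^h)[1]\,\pi_kP_k\big).
\]
The measure $\pi_k$ has total mass $1$, and its negative part has mass at most $1$ by Step 1, so $\|\pi_k\|\le3$. The measure $\pi_kP_k$ is proportional to $\beta_{k+1}\ba_{k+1}$, so it is a probability measure. The second term thus has norm at most $6v\sigma^3/R$. The first term vanishes if there is a reset at $k$. Otherwise, by \eqref{eq:lip} and $\lambda_k\ge\sigma^{-3}$, it is within $C(1\wedge e_k)$ of $\Gamma_kP_k$. In both cases $V_{k+1}\le\rho V_k+6v\sigma^3/R+C(1\wedge e_k)$, whence
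\begin{equation}\label{eq:V}
V_k\le\frac{6v\sigma^5}R+C\sum_{j=0}^{k-1}\rho^{k-1-j}(1\wedge e_j).
\end{equation}

The measure $b'=\ba_k[\beta_k]\beta_k^{-1}\Gamma_k$ differs from $\bb_k$ by a multiple of $\ba_k$, and $\|b'\|\le\sigma^2\ba_k[1]V_k$. As $\ba_k$ is positive,
\[
\|\Pi^1(\ba_k,\bb_k)\|=\|\Pi^1(\ba_k,b')\|\le2\sigma^2V_k.
\]
Now $b_k=\Pi^1(a_k,b_k)$, $L_k1\le\sigma$ and $\|a_kL_k^h\|\le2v$. By \eqref{eq:lip}, for $0\le k<n$,
\[
\|\bb_{k+1}\|\le2\sigma^3V_k+2v/R+C(1\wedge e_k).
\]
This also holds if there is a reset at $k$, since then $b_k=0$. Let $\kappa=1/(16\sigma^3)$, so that $14v\sigma^8/R=\kappa$. Inserting \eqref{eq:V} and using Young's convolution inequality, we find numbers $w_k\ge0$ such that
\[
\|\bb_k\|\le\kappa+w_k\quad(0\le k\le n),\qquad\sum_{k=0}^nw_k^2\le C\sum_{k=0}^n(1\wedge e_k^2).
\]

By the choice of $M$ and $\Omega_{k-1}\le5$, the last term of \eqref{eq:cancel} is at most $\kappa$. Suppose that $e_k\le\kappa$ and $w_k\le\kappa$. Then \eqref{eq:cancel}, \eqref{eq:bar} and the definition of $D_k$ give
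\begin{align*}
\ta_k[1]&\ge\ba_k[1]-\kappa\ge1/(4\sigma)=4\sigma^2\kappa,\\
\textstyle\sum_i|\ta_k^i|&\le\ba_k[1]+2\kappa\le\ta_k[1]+3\kappa\le(1+\sigma^{-2})\,\ta_k[1],\\
\textstyle\sum_i|\tb_k^i|&\le\|\bb_k\|+2\kappa\le4\kappa\le\ta_k[1].
\end{align*}
So \eqref{eq:test} holds and there is no reset at $k$. Hence $\mathcal R\le\kappa^{-2}\sum_k\{(1\wedge e_k^2)+w_k^2\}$, which proves \eqref{eq:resets}.

\medskip\noindent\emph{Step 5: concentration.}
On a Hilbert space, let $\Psi(D)=(1+\|D\|^2)^{1/2}-1$. Then $1\wedge e_k^2\le e_k\wedge e_k^2\le3\Psi(D_k)$, so \eqref{eq:path} and \eqref{eq:resets} give
\begin{equation}\label{eq:path2}
|S_n^N-S_n|\le\Big|\sum_{k=0}^nG_k\Big|+C\sum_{k=0}^n\Psi(D_k).
\end{equation}
The gradient of $\Psi$ has norm at most $1$ and is $1$-Lipschitz. Therefore
\[
\Psi(D+d)-\Psi(D)-\langle\nabla\Psi(D),d\rangle\le\min\big(2\|d\|,\|d\|^2/2\big)\le2\|d\|^r.
\]
For $t=kN+i$, let $f_t=\nabla\Psi(d_{kN+1}+\dots+d_{t-1})$, which is $\G_{t-1}$-measurable. Adding the increments in \eqref{eq:D} one at a time, we get
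\[
\sum_{k=0}^n\Psi(D_k)\le\sum_{t\le T}\langle f_t,d_t\rangle+2\sum_{t\le T}\|d_t\|^r.
\]
Since $\|d_t\|\le C(I_t|\omega_t|+v)/N$, the first claim of Lemma~\ref{lem:budget} bounds the last sum by $CT/N^r$ almost surely. By \eqref{eq:D}, each of $\sum_kG_k$ and $\sum_t\langle f_t,d_t\rangle$ has the form
\[
\frac1N\sum_{t\le T}\big(I_tU_t-\E[U_t\,|\,\G_{t-1}]\big),\qquad|U_t|\le C|\omega_t|.
\]
Here $U_t$ is the first component of $\Phi_k(\xi_k^i,\omega_k^i)$ in one case and $\langle f_t,\Phi_k(\xi_k^i,\omega_k^i)\rangle$ in the other. By Lemma~\ref{lem:budget}, with probability at least $1-4e^{-z}$, both sums are at most $CT^{1/r}z^{1/r'}/N$ in absolute value. As $T\le2nN$, inequality \eqref{eq:path2} yields \eqref{eq:main}.

To deduce \eqref{eq:main2}, put $\delta=n/N^{r-1}$ and $z=c_\star nN(\varepsilon/n)^{r'}$, so that $C_\star\delta^{1/r}z^{1/r'}=\varepsilon/3$. There is nothing to prove if $z<1$. If $z\ge1$, it suffices by \eqref{eq:main} to show that $C_\star\delta\le\varepsilon/2$. This is the assumption in the third case. In the first two cases, $C_\star\delta^{1/r}\le\varepsilon/3$ and $\delta\le1$, so $C_\star\delta\le\varepsilon/3$.
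\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\theta=2\varepsilon/n\le1/2$. For $j\in\{0,1\}$, define model $j$ by
\[
q_k(x,y)=\frac{1-\theta}2+\theta\,\1\{y=j\},\qquad\widehat q_k(x,y)=\frac{1-\theta}2+\theta^{1-r'}\zeta\,\1\{y=j\},
\]
where each call uses a new Bernoulli variable $\zeta$ with mean $\theta^{r'}$. The estimator is positive and unbiased. Since $r+r'=rr'$, we have $\E[(\theta^{1-r'}\zeta)^r]=1$, and thus $\Upsilon_k\le3^r$. Also $1/4\le q_k\le3/4$. So H1 and H2 hold with $\nu_k=1/2$, $v=6$ and $\sigma=2$. The values of $S_n$ in the two models differ by $n\theta=2\varepsilon$.

Run the procedure in both models with the same internal randomness and the same variables $\zeta_1,\dots,\zeta_T$. These all vanish with probability $(1-\theta^{r'})^T\ge\exp(-2T\theta^{r'})$. On that event the two runs receive the same answers and return the same number, which is at distance at least $\varepsilon$ from one of the two targets. The two error probabilities therefore sum to at least $\exp(-2T\theta^{r'})$.
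\end{proof}

\end{document}
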